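# An Isaacs Condition for Zero-sum Stochastic Differential Games with Non-commuting Impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players steer a diffusion by impulses in a zero-sum game with finite horizon. The data are continuous, the intervention costs depend on time and state and are bounded away from zero, and impulses never push the state outwards beyond a fixed ball. Simultaneous impulses are executed with the responding player last.

We replace the usual commutativity of the impulses by an inequality between iterated intervention operators. This inequality holds if and only if the min-max and max-min double obstacle quasi-variational inequalities have a common viscosity solution of polynomial growth for all admissible rewards. If infinite sequences of break-even impulses are excluded, it is also necessary and sufficient for the game to have a value for all admissible rewards. The value is then continuous and is the unique solution of polynomial growth to either equation. This extends a theorem of Perninge, whose no-free-loop hypothesis we show to be incompatible with its growth condition.

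## 1 Introduction

Fix $(t,x)\in Q:=[0,T]\times\mathbb R^d$. Between interventions, the state follows
$$dX_s=a(s,X_s)\,ds+\sigma(s,X_s)\,dW_s,\qquad X_{t-}=x.\tag{1.1}$$
Player 1, the maximizer, uses an impulse control $u=(\tau_j,\beta_j)_{j=1}^N$. At time $\tau_j$ she moves the current state $y$ to $F(\tau_j,y,\beta_j)$ and pays $\ell(\tau_j,y,\beta_j)$. Player 2, the minimizer, uses $\alpha=(\eta_j,\theta_j)_{j=1}^M$. At time $\eta_j$ he moves $y$ to $G(\eta_j,y,\theta_j)$ and pays $\chi(\eta_j,y,\theta_j)$. With $\Lambda_1$ and $\Lambda_2$ the total amounts paid, the payoff is
$$J^i(t,x;u,\alpha):=\mathbb E\Big[\psi(X_T)+\int_t^Tf(s,X_s)\,ds-\Lambda_1+\Lambda_2\,\Big|\,\mathcal F_t\Big].\tag{1.2}$$
The index $i\in\{1,2\}$ means that the impulses of Player $i$ are executed first whenever both players act at the same time.

A non-anticipative strategy observes the opponent's present impulses, so we execute its response after them. The lower and upper values are thus
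$$\underline v(t,x):=\operatorname*{ess\,inf}_{\alpha^S\in\mathcal A^S_t}\operatorname*{ess\,sup}_{u\in\mathcal U_t}J^1(t,x;u,\alpha^S(u)),\qquad \bar v(t,x):=\operatorname*{ess\,sup}_{u^S\in\mathcal U^S_t}\operatorname*{ess\,inf}_{\alpha\in\mathcal A_t}J^2(t,x;u^S(\alpha),\alpha).\tag{1.3}$$

Let $\mathcal L$ be the generator of (1.1), put $Hv:=-\partial_tv-\mathcal Lv-f$, and define
$$\mathcal Wv(t,x):=\sup_{b\in U}\{v(t,F(t,x,b))-\ell(t,x,b)\},\qquad \mathcal Mv(t,x):=\inf_{e\in A}\{v(t,G(t,x,e))+\chi(t,x,e)\}.$$
Two quasi-variational inequalities (QVIs) on $[0,T)\times\mathbb R^d$ are associated with the game, both with terminal condition $v(T,\cdot)=\psi$:
$$\min\{v-\mathcal Wv,\ \max\{v-\mathcal Mv,\ Hv\}\}=0,\tag{1.4}$$
$$\max\{v-\mathcal Mv,\ \min\{v-\mathcal Wv,\ Hv\}\}=0.\tag{1.5}$$

The main result of Perninge [12, Theorem 2.8 and Corollary 2.9] states that the game has a value, which is the unique viscosity solution of both QVIs. It rests on a no-free-loop condition and on commutativity, which reads, with $t$ suppressed,
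$$F(G(x,e),b)=G(F(x,b),e),\qquad \ell(G(x,e),b)=\ell(x,b),\qquad \chi(F(x,b),e)=\chi(x,e).\tag{1.6}$$
(The first identity is printed differently in [12, (1.3)]. We read it in the way it is described and used there.) Under (1.6) we have $J^1=J^2$, and (1.3) is the game of [12].

We determine exactly how far (1.6) can be relaxed. Let $\widehat{\mathcal W}$ and $\widehat{\mathcal M}$ be the versions of $\mathcal W$ and $\mathcal M$ that allow any finite number of impulses, including none. The right condition is
$$\widehat{\mathcal W}\widehat{\mathcal M}\le\widehat{\mathcal M}\widehat{\mathcal W}.$$
It says that acting first is never an advantage, and it plays the role that Isaacs' condition has for classical controls [7]. Under the continuity and growth conditions of Assumption 2.1, we prove the following.

* The inequality holds if and only if (1.4) and (1.5) have a common viscosity solution of polynomial growth for all admissible $(f,\psi)$. No condition on loops is needed for this.
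* If the inequality fails then, whatever $a$ and $\sigma$ are, the game has no value for some bounded $f$ and $\psi=0$.
* If the inequality holds and there is no infinite sequence of break-even impulses (condition (N) below), then the game has a continuous value. This value is the unique solution of polynomial growth to each QVI.

The results cover players who act on the same state variable, and costs that are changed by the opponent's impulses.

A new loop condition is needed even in the commutative case, since the one in [12] is never satisfied under the growth condition imposed there (Proposition 3.4). Condition (N) holds in natural examples and cannot simply be omitted (Examples 3.5–3.7). We do not claim that it is necessary.

We also drop the Lipschitz continuity of $G$ required in [12]. On the other hand, we take $a$ and $\sigma$ to be continuous in time, where [12] asks only for measurability, because the QVIs are understood pointwise.

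**Related literature.** Cosso [3] treated impulses that are translations by elements of cones, with state-independent costs that are non-increasing in time. El Asri and Mazid [6] studied that model without the monotonicity. Unbounded translations fall outside the growth condition used in [12] and here. For switching games, in which each player changes only his or her own mode, see Tang and Hou [15]. Sufficient conditions for equality of the min-max and max-min solutions in that setting are given in [5]. Equation (1.4) with state-dependent impulses was studied in [11], which leaves open when the two versions agree. Theorem 2.3 answers this, in the sense of common solutions, for drivers $f(t,x)$ and costs bounded away from zero.

We use neither control randomization nor a dynamic programming principle. Instead we apply Perron's method [8] to smooth strict supersolutions. Enclosing the values of a game between two Perron envelopes is an idea of Bayraktar and Sîrbu [1]; see [13] for strategies on a time grid and [2] for impulse control. Strategies were built from smooth approximate solutions by Święch [14]. Following optimal impulses inside a set of maximum points is a standard device for switching systems [9]. Property (C) in Proposition 3.2 is a version with costs of the confluence property from rewriting theory [10].

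**Outline.** Section 2 contains the setting and the main theorems. Section 3 examines the two structural conditions and gives examples. In Section 4 we bound the values of the game by smooth supersolutions. The main theorems are proved in Sections 5 and 6, and two standard estimates are collected in the appendix.

## 2 Problem formulation and main result

### 2.1 Assumptions

The following is in force throughout.

**Assumption 2.1.**

1. $U$ and $A$ are non-empty compact metric spaces. The maps $F:Q\times U\to\mathbb R^d$ and $G:Q\times A\to\mathbb R^d$ are continuous and, for some $K>0$,
$$|F(t,x,b)|\vee|G(t,x,e)|\le K\vee|x|.\tag{2.1}$$
2. The coefficients $a:Q\to\mathbb R^d$ and $\sigma:Q\to\mathbb R^{d\times d}$ are continuous, and Lipschitz in $x$ uniformly in $t$.
3. The costs $\ell$ and $\chi$ are continuous, and $\delta\le\ell,\chi\le C(1+|x|^\rho)$ for some $\delta,C,\rho>0$.

We write $\mathcal W_t$ and $\mathcal M_t$ for the intervention operators at time $t$, acting on functions of $x$. Rewards $(f,\psi)$ are *admissible* if they are continuous, have polynomial growth and satisfy $\mathcal W_T\psi\le\psi\le\mathcal M_T\psi$.

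Fix $t$. A *1-move* leads from $x$ to $F(t,x,b)$ at cost $\ell(t,x,b)$. A *2-move* leads from $x$ to $G(t,x,e)$ at cost $\chi(t,x,e)$. An *$i$-chain* is a finite, possibly empty, succession of $i$-moves, and its cost is the sum of their costs. For locally bounded $g$, set
$$\widehat{\mathcal W}_tg(x):=\sup\{g(y)-c:\text{ some 1-chain of cost }c\text{ leads from }x\text{ to }y\},$$
$$\widehat{\mathcal M}_tg(x):=\inf\{g(y)+c:\text{ some 2-chain of cost }c\text{ leads from }x\text{ to }y\}.$$

Let $\mathcal K_t$ be the set of $g\in C(\mathbb R^d)$ with $\mathcal W_tg\le g\le\mathcal M_tg$. A move from $x$ to $y$ of cost $c$ is *$g$-tight* if the player who makes it breaks even. This means $g(y)-g(x)=c$ for a 1-move and $g(y)-g(x)=-c$ for a 2-move.

The next two conditions are assumed only where stated. Neither involves $a$, $\sigma$, $f$ or $\psi$.

**(I)** $\widehat{\mathcal W}_t\widehat{\mathcal M}_tg\le\widehat{\mathcal M}_t\widehat{\mathcal W}_tg$ for all $t\in[0,T]$ and $g\in C(\mathbb R^d)$.

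**(N)** For every $t\in[0,T)$ and $g\in\mathcal K_t$, there is no infinite succession of $g$-tight moves.

### 2.2 Notations

The process $W$ is a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_s)$. Inequalities between random variables are meant almost surely.

* $B_R$ is the closed ball of radius $R$ centred at the origin.
* $\Pi^g$ is the set of functions on $Q$ with polynomial growth in $x$, uniformly in $t$.
* A control for Player 1 consists of non-decreasing $[t,T]$-valued stopping times $\tau_j$ and $\mathcal F_{\tau_j}$-measurable $\beta_j\in U$, such that $N:=\#\{j:\tau_j<T\}$ is a.s. finite. Controls for Player 2 are defined in the same way.
* $\mathcal U_t$ and $\mathcal A_t$ consist of the controls whose total cost is square integrable for every initial state, every opposing control and both orders of execution. By Lemma A.1, they contain all controls with a bounded number of impulses.
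* $\mathcal U_t^S$ consists of the maps $u^S:\mathcal A_t\to\mathcal U_t$ with the following property for each $r\in[t,T]$: if $\alpha$ and $\tilde\alpha$ a.s. have the same impulses on $[t,r]$, then so do $u^S(\alpha)$ and $u^S(\tilde\alpha)$. The set $\mathcal A^S_t$ is defined likewise.

For an integer $m\ge3$, let $\Gamma_m(x):=1+((|x|^2-K^2)^+)^m$. This function is $C^2$, and by (2.1) no move increases it. Since $a$ and $\sigma$ grow linearly, there is $\lambda_m\ge1$ with $|\mathcal L\Gamma_m|\le(\lambda_m-1)\Gamma_m$. Hence
$$\Phi_m(t,x):=e^{\lambda_m(T-t)}\Gamma_m(x)\quad\text{satisfies}\quad-\partial_t\Phi_m-\mathcal L\Phi_m\ge\Phi_m\ge1.\tag{2.2}$$

By *symmetry* we mean exchanging the players and changing the signs of $f$ and $\psi$. This preserves (I) and (N), turns $(\underline v,\bar v)$ into $(-\bar v,-\underline v)$, and interchanges (1.4) and (1.5).

### 2.3 Viscosity solutions

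Local extrema and the semicontinuous envelopes $v^*$ and $v_*$ are taken relative to $Q$.

**Definition 2.2.** A locally bounded u.s.c. function $v$ is a *subsolution* of (1.4) if $v(T,\cdot)\le\psi$ and the following holds. Whenever $\varphi\in C^{1,2}$ and $v-\varphi$ has a local maximum at a point with $t<T$, the left-hand side of (1.4), with $H\varphi$ in place of $Hv$, is non-positive at that point. *Supersolutions* are l.s.c. and are defined with minima and the reverse inequalities. A locally bounded $v$ is a *solution* if $v^*$ is a subsolution and $v_*$ is a supersolution. The same terms apply to (1.5).

The left-hand side of (1.4) never exceeds that of (1.5). Therefore subsolutions of (1.5) are subsolutions of (1.4), and supersolutions of (1.4) are supersolutions of (1.5).

If $v$ is u.s.c., every point $p$ is a limit of points $p_n$ at which $v$ is touched from above by a test function and $v(p_n)\to v(p)$. To see this, maximize $v-n|\cdot-p|^2$ near $p$. Since $\mathcal Wv$ and $\mathcal Mv$ are u.s.c., it follows that on all of $[0,T)\times\mathbb R^d$,
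$$v\le\mathcal Wv\vee\mathcal Mv\ \text{ for subsolutions of (1.4)},\qquad v\le\mathcal Mv\ \text{ for subsolutions of (1.5)}.\tag{2.3}$$

### 2.4 Main result

**Theorem 2.3.** *Let Assumption 2.1 hold.*

**(A)** *If (I) holds and $(f,\psi)$ is admissible, there are $V^-,V^+\in\Pi^g$, each a solution of both (1.4) and (1.5), such that*
$$V^-\le\underline v\le V^+\qquad\text{and}\qquad V^-\le\bar v\le V^+.$$
*In particular, the game has a value as soon as one of the two QVIs has at most one solution in $\Pi^g$.*

**(B)** *If (I) fails, there are a bounded continuous $f$ and a point $(t_0,x_0)$ such that, with $\psi=0$,*
$$\bar v(t_0,x_0)<\underline v(t_0,x_0).$$
*For these rewards, (1.4) and (1.5) have no common solution in $\Pi^g$.*

**Theorem 2.4.** *Let Assumption 2.1, (I) and (N) hold, and let $(f,\psi)$ be admissible. Then the game has a value $v=\underline v=\bar v$, which is deterministic and continuous. It is the unique solution in $\Pi^g$ of (1.4), and also the unique solution in $\Pi^g$ of (1.5).*

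Together, the two theorems give the following characterization.

**Corollary 2.5.** *Under Assumption 2.1, condition (I) holds if and only if (1.4) and (1.5) have a common solution in $\Pi^g$ for all admissible rewards. If in addition (N) holds, then (I) holds if and only if the game has a value for all admissible rewards.*

## 3 The intervention operators

**Lemma 3.1.** *On locally bounded functions, the operators $\mathcal W,\mathcal M,\widehat{\mathcal W},\widehat{\mathcal M}$ have the following properties.*

1. *They are monotone, commute with the addition of constants and preserve $\Pi^g$. For $R\ge K$, their values on $B_R$ depend only on the values of the function on $B_R$.*
2. *We have $\widehat{\mathcal W}g=g\vee\mathcal W\widehat{\mathcal W}g$ and $\widehat{\mathcal M}g=g\wedge\mathcal M\widehat{\mathcal M}g$. Moreover, $\widehat{\mathcal W}g=g$ if and only if $g\ge\mathcal Wg$, and $\widehat{\mathcal M}g=g$ if and only if $g\le\mathcal Mg$.*
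3. *They preserve upper and lower semicontinuity in $(t,x)$. The suprema are attained for u.s.c. functions and the infima for l.s.c. functions.*
4. *If u.s.c. functions $g_n$ decrease to a locally bounded $g$, then their images decrease to the image of $g$.*
5. *If $g$ is u.s.c. and $g\ge\mathcal W_tg$, then from every $x$ some 1-chain of $g$-tight moves leads to a point $y$ with $g(y)>\mathcal W_tg(y)$.*

*Proof.* Parts 1 and 2 follow from the definitions and (2.1). On $B_R$, a chain with more than $\operatorname{osc}_{B_R}g/\delta$ moves is worse than the empty chain. So all four operators are locally extrema over a fixed compact set, which gives part 3.

In part 4, two infima can be interchanged. For the suprema, use that $\inf_n\max h_n=\max\inf_nh_n$ for decreasing u.s.c. functions $h_n$ on a compact set.

For part 5, make a maximizing move as long as $g=\mathcal W_tg$. Each such move raises $g$ by at least $\delta$ and stays in $B_{K\vee|x|}$, so the process stops. ∎

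### 3.1 The Isaacs condition

We use Hahn's insertion theorem: on a metric space, if $h_1\le h_2$ are real-valued, $h_1$ is u.s.c. and $h_2$ is l.s.c., then some continuous function lies between them.

**Proposition 3.2.** *Condition (I) is equivalent to the following property, required at every $t\in[0,T]$.*

**(C)** *Let a 1-chain of cost $c_1$ lead from $x$ to $y$, and a 2-chain of cost $c_2$ from $x$ to $z$. Then there are a 1-chain starting at $z$ and a 2-chain starting at $y$ that end at the same point and have total cost at most $c_1+c_2$.*

*If (I) holds, it holds for all locally bounded $g$, and*
$$\widehat{\mathcal M}_t\widehat{\mathcal W}_t\phi\in\mathcal K_t\qquad\text{for all }\phi\in C(\mathbb R^d).\tag{3.1}$$
*If (I) fails, it fails for a bounded, non-negative, continuous $g$.*

*Proof.* We suppress $t$. Assume (C), let $x'$ be the common end point, and let $c_1',c_2'$ be the costs of the new 1-chain and 2-chain. For locally bounded $g$,
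$$\widehat{\mathcal M}g(y)-c_1\le g(x')+c_2'-c_1\le g(x')-c_1'+c_2\le\widehat{\mathcal W}g(z)+c_2.$$
Taking the supremum over 1-chains from $x$ and the infimum over 2-chains from $x$ gives (I).

For continuous $\phi$, the function $g=\widehat{\mathcal M}\widehat{\mathcal W}\phi$ is continuous and satisfies $g\le\mathcal Mg$. By (I) we also have $\widehat{\mathcal W}g\le\widehat{\mathcal M}\widehat{\mathcal W}\widehat{\mathcal W}\phi=g$. This proves (3.1).

Now suppose that (C) fails for $x,y,z,c_1,c_2$. Let $d_1(x')$ be the least cost of a 1-chain from $z$ to $x'$, and $d_2(x')$ the least cost of a 2-chain from $y$ to $x'$, with value $+\infty$ if there is no such chain. Chains of bounded cost have bounded length, so these minima are attained when finite, and $d_1,d_2$ have compact sublevel sets. Hence $d_1+d_2\ge c$ for some $c>c_1+c_2$.

By Hahn's theorem there is a continuous $g$ with
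$$(c-d_2)^+\le g\le d_1\wedge c.$$
Then $\widehat{\mathcal M}g(y)\ge c$ and $\widehat{\mathcal W}g(z)\le0$, so that
$$\widehat{\mathcal W}\widehat{\mathcal M}g(x)\ge c-c_1>c_2\ge\widehat{\mathcal M}\widehat{\mathcal W}g(x).\qquad∎$$

**Corollary 3.3.** *Suppose that for all $(t,x,b,e)$ there are $b'\in U$ and $e'\in A$ such that, with $t$ suppressed,*
$$F(G(x,e),b')=G(F(x,b),e'),\qquad \ell(G(x,e),b')+\chi(F(x,b),e')\le\ell(x,b)+\chi(x,e).$$
*Then (I) holds. In particular, (1.6) implies (I).*

*Proof.* Place the two chains in (C) along adjacent sides of a rectangular grid, and fill in the grid cell by cell using the hypothesis. When the cost inequalities of all cells are added, the interior edges cancel and (C) remains. ∎

### 3.2 Loops and examples

The *net cost* of a succession of moves is the cost of its 1-moves minus the cost of its 2-moves. Assumption 2.3 of [12] requires that for each $R$ and $t$ there be $h_1,h_2>0$ with the following property: every non-empty finite succession of moves that starts in $B_R$ and ends within $h_1$ of its starting point has net cost at least $h_2$ in absolute value.

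**Proposition 3.4.** *Under Assumption 2.1, this requirement fails for every $t$ and every $R\ge K$.*

*Proof.* Fix $b\in U$ and $e\in A$, and start from $x_0=0$ with accumulated net cost $S_0=0$. Make the 1-move $b$ if $S_j\le0$ and the 2-move $e$ otherwise. Then $x_j\in B_K$, and $|S_j|$ is bounded by the largest cost of a move from $B_K$. The bounded sequence $(x_j,S_j)$ therefore has terms $i<j$ with $|x_j-x_i|\le h_1$ and $|S_j-S_i|<h_2$. The moves from $x_i$ to $x_j$ violate the requirement. ∎

The proof uses only (2.1) and the continuity and sign of the costs, all of which are assumed in [12]. Almost free loops are thus unavoidable. Condition (N) restricts only those along which every move breaks even.

**Example 3.5 (a shared state).** Let $U,A\subset B_K$ and let each player reset the whole state, so that $F=b$ and $G=e$. These maps do not commute unless $b=e$. Take
$$\ell=k_1(t)+\kappa_1|x-b|,\qquad\chi=k_2(t)+\kappa_2|x-e|,$$
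with continuous $k_i>0$ and constants $\kappa_i\ge0$.

Condition (I) always holds. By symmetry we may assume $\kappa_1\le\kappa_2$. Property (C) is trivial if the 1-chain is empty. Otherwise $y\in U$, $c_1\ge k_1+\kappa_1|x-y|$ and $c_2\ge\kappa_2|x-z|$, so the single 1-move from $z$ to $y$ costs at most $c_1+c_2$.

Condition (N) holds if $k_1(t)-k_2(t)+(\kappa_1-\kappa_2)|b-e|$ is everywhere negative or everywhere positive. Suppose it is negative. Since $g$ is bounded on balls, an infinite tight succession contains infinitely many moves of each player. It therefore contains a 2-move from some $b\in U$ to some $e\in A$. Then
$$g(b)-g(e)=k_2+\kappa_2|b-e|>k_1+\kappa_1|b-e|,$$
which contradicts $g(e)\ge\mathcal W_tg(e)$. The other sign is symmetric. Theorem 2.4 thus applies in both cases.

**Example 3.6 (interacting costs).** Let $d=2$, $U=A=[0,1]$, $F=(bx_1,x_2)$ and $G=(x_1,ex_2)$. Along any infinite succession of moves the state converges, whereas a tight move changes $g$ by at least $\delta$. So (N) holds for all costs.

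By Corollary 3.3, condition (I) holds if neither player's moves increase the other's costs. This includes the case where each cost depends only on the player's own coordinate.

In contrast, take $\chi=1$ and $\ell=2-(|x_2|\wedge1)$. From $(1,1)$ the players reach $y=(0,1)$ and $z=(1,0)$ at total cost 2. The only possible common end point is the origin, and reaching it from $y$ and $z$ costs at least 3 in total. Thus (I) fails, and the game has no value for some $f$, although $F$ and $G$ commute.

**Example 3.7 (failure without (N)).** Let $d=2$, $T=1$, $a=0$, $\sigma=0$, $F=(-x_1,x_2)$, $G=(x_1,-x_2)$, $\ell=\chi=1$, $f=x_1x_2$ and $\psi=0$. Then (1.6) holds. Start at time $0$ from $(1,1)$. By answering each impulse immediately with one of her own, Player 1 obtains $\bar v\ge1$. By acting once at time $0$ and also answering each impulse, Player 2 obtains $\underline v\le0$.

## 4 Smooth supersolutions

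Neither (I) nor (N) is used in this section. Fix admissible $(f,\psi)$, and choose $m$ and $C_0$ such that $\Phi:=C_0\Phi_m>|f|+|\psi|$. By (2.2), $H\Phi>0>H(-\Phi)$.

**Definition 4.1.** Let $\mathcal S$ be the set of $w\in C^{1,2}(Q)$ that equal $\Phi$ outside a compact set and satisfy, at every point of $Q$:

* **(S1)** $w>\mathcal Ww$;
* **(S2)** $Hw>0$ or $w>\widehat{\mathcal M}w$;
* **(S3)** $w>\psi$ if $t=T$.

We set $V^+:=\inf_{w\in\mathcal S}w$, and let $-V^-$ be the corresponding function for the symmetric game.

Clearly $\Phi\in\mathcal S$. Moreover, every $w\in\mathcal S$ satisfies $w\ge-\Phi$. Otherwise $w+\Phi$ has a negative minimum, necessarily at a point with $t<T$, and there $Hw\le H(-\Phi)<0$. By (S2), some 2-chain then decreases $w$ without increasing $\Phi$, which contradicts minimality.

It follows that $V^+$ is u.s.c., $|V^+|\le\Phi$ and $V^+\ge\mathcal WV^+$.

### 4.1 Bounds on the values

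**Proposition 4.2.** *We have $V^-\le\underline v\le V^+$ and $V^-\le\bar v\le V^+$.*

*Proof.* By symmetry it suffices to prove $\underline v(t,x)\vee\bar v(t,x)\le w(t,x)$ for $w\in\mathcal S$. By (S3) we may assume $t<T$.

**Step 1: a rule for Player 2.** For large $|x|$, no move increases $w$, so $w-\mathcal Ww\ge\delta$ there. By (S1) and compactness, $w-\mathcal Ww\ge\delta'$ on $Q$ for some $\delta'>0$.

The set $D:=\{Hw\le0\}$ is compact, and $-Hw\le C_1\mathbf 1_D$ for some $C_1>0$. Choose $R\ge K$ such that $|y|<R$ for all $(s,y)\in D$. By (S2), $D$ is disjoint from the closed set
$$E:=\{w=\widehat{\mathcal M}w\}\cup\{(s,y):|y|\ge R\}.$$
Choose $r>0$ with $\operatorname{dist}(D,E)\ge2r$. Let $h=(T-t)/n\le r\wedge(\delta'/C_1)$ and $t_j=t+jh$.

Player 2 acts only at $t_0,\dots,t_{n-1}$. If the state is $y\in B_R$ when his turn comes at $t_j$, he executes a 2-chain attaining $\widehat{\mathcal M}w(t_j,y)$. Otherwise he does nothing. These chains have bounded length. They minimize a continuous function over a compact set, so they can be chosen as Borel functions of $y$. An optimal chain cannot be improved by extending it, so after his turn the time and state lie in $E$.

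**Step 2: the payoff under this rule.** Suppose that Player 2 follows the rule and that Player 1 uses $u\in\mathcal U_t$, with $N$ impulses. By Lemma A.1, for either order of execution,
$$J^i\le w(t,x)+\mathbb E\Big[C_1\int_t^T\mathbf 1_D(s,X_s)\,ds-\delta'N\,\Big|\,\mathcal F_t\Big].$$
At most $N$ of the intervals $[t_j,t_{j+1})$ contain an impulse of Player 1. Together they contribute at most $C_1hN\le\delta'N$ to the integral term.

On any other interval, $(s,X_s)$ starts in $E$ and has no jumps. It can reach $D$ only on the event
$$\Omega_j:=\Big\{\sup_{s\in[t_j,t_{j+1}]}\Big|\int_{t_j}^sa(s',X_{s'})\,ds'+\int_{t_j}^s\sigma(s',X_{s'})\,dW_{s'}\Big|\ge r\Big\}.$$
Doob's inequality and Lemma A.1 give $\mathbb P(\Omega_j|\mathcal F_t)\le C_2h/r^2$, where $C_2$ does not depend on $h$ or on the controls. Summing over $j$,
$$J^i\le w(t,x)+C_1C_2Th/r^2.\tag{4.1}$$

**Step 3: implementing the rule.** For the lower value, Player 2 applies the rule to the state reached after Player 1's impulses at $t_j$. This defines a strategy in $\mathcal A^S_t$, so (4.1) bounds $\underline v(t,x)$.

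For the upper value, fix $u^S\in\mathcal U^S_t$ and let $\alpha^0$ be the empty control. Given $\alpha^j$, let $y_j$ be the value of $X_{t_j-}$ under $(u^S(\alpha^j),\alpha^j)$. Obtain $\alpha^{j+1}$ by appending, at time $t_j$, the chain that the rule prescribes for $y_j$. Put $\alpha:=\alpha^n\in\mathcal A_t$.

The controls $\alpha$ and $\alpha^j$ agree on $[t,s]$ for each $s<t_j$, and hence so do their images under $u^S$. Thus $X_{t_j-}=y_j$ also under $(u^S(\alpha),\alpha)$. Since Player 2 acts first in $J^2$, the control $\alpha$ follows the rule. Therefore (4.1) bounds $\bar v(t,x)$ as well.

Letting $h\to0$ completes the proof. ∎

### 4.2 The Perron envelope

**Lemma 4.3.** *Let $w\in\mathcal S$, let $O\subset Q$ be bounded and relatively open, and let $\varphi\in C^{1,2}(Q)$ satisfy $\varphi>w$ on the relative boundary $\partial O$. Put $\tilde w:=w\wedge\varphi$ on $O$ and $\tilde w:=w$ elsewhere. Suppose that at each point of $O$ where $\varphi\le w$,*
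$$\varphi>\mathcal W\tilde w;\qquad H\varphi>0\ \text{ or }\ \varphi>\widehat{\mathcal M}\tilde w;\qquad\varphi>\psi\ \text{ if }t=T.\tag{4.2}$$
*Then there is $w'\in\mathcal S$ with $w'\le\tilde w$.*

*Proof.* The function $\tilde w$ is continuous. Since $\tilde w\le w$, the conditions (4.2) hold everywhere with $w$ in place of $\varphi$.

Call $\phi\in\{w,\varphi\}$ *active* at a point of $\bar O$ if $\phi\le\tilde w+\varepsilon$ there. By compactness we can choose $\varepsilon>0$ such that $\varphi>w+\varepsilon$ on $\partial O$, and such that $\phi-2\varepsilon$ satisfies (4.2) wherever $\phi$ is active.

Let $\vartheta$ be a smooth convex function with $\vartheta(r)=r^+$ for $|r|\ge\varepsilon$. Then $0\le\vartheta'\le1$ and $r^+\le\vartheta(r)\le r^++\varepsilon$. Define $w':=w-\vartheta(w-\varphi)$ on $O$ and $w':=w$ elsewhere. We have $\tilde w-\varepsilon\le w'\le\tilde w$, and $w'=w$ near every point outside $O$. So $w'\in C^{1,2}$, and it inherits (S1)–(S3) outside $O$.

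On $O$ we have $w'\ge\phi-2\varepsilon$ for each active $\phi$, which gives (S1) and (S3). If $w'>\widehat{\mathcal M}w'$ fails at a point of $O$, then $H\phi>0$ there for each active $\phi$. Now
$$Hw'=(1-\vartheta')Hw+\vartheta'H\varphi+\tfrac12\vartheta''\,|\sigma^\top\nabla_x(w-\varphi)|^2,$$
and an inactive function has weight zero in this formula. Hence $Hw'>0$, which proves (S2). ∎

**Corollary 4.4.** *If $D\subset Q$ is compact and $\phi:D\to\mathbb R$ is l.s.c. with $\phi>V^+$, then some $w\in\mathcal S$ satisfies $w<\phi$ on $D$.*

*Proof.* By compactness there are $w_1,\dots,w_n\in\mathcal S$ and $\varepsilon>0$ with $\min_iw_i+\varepsilon<\phi$ on $D$. Starting from $w=w_1$, apply Lemma 4.3 successively with $\varphi=w_i+\varepsilon$ and $O=\{|x|<R\}$ for large $R$. In each step $\tilde w\le\varphi$ on $Q$, so (4.2) follows from (S1)–(S3) for $w_i$. ∎

**Lemma 4.5.** *Let $p_0=(t_0,x_0)$ satisfy $V^+(p_0)>\mathcal WV^+(p_0)$.*

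* **(a)** *If $t_0<T$, then $V^+(p_0)=\widehat{\mathcal M}V^+(p_0)$.*
* **(b)** *If $t_0<T$, $\varphi_0\in C^{1,2}$ and $V^+-\varphi_0$ has a local maximum at $p_0$, then $H\varphi_0(p_0)\le0$.*
* **(c)** *If $t_0=T$, then $V^+(p_0)\le\psi(x_0)$.*

*Proof.* Suppose that one of the assertions fails. Approximate $V^+$ from above by a decreasing sequence of continuous functions and use Lemma 3.1(4). This gives a continuous $\phi>V^+$ and a number $c<V^+(p_0)$ with $c>\mathcal W\phi(p_0)$. We can also arrange that $c>\widehat{\mathcal M}\phi(p_0)$ in case (a), and that $c>\psi(x_0)$ in case (c).

For small $r>0$, these lower bounds on $c$ persist on the closure of
$$O:=\{(t,x)\in Q:|t-t_0|<r,\ |x-x_0|<r\}.$$
In cases (a) and (b) we take $r<T-t_0$. We now choose $\varphi$ such that
$$\varphi(p_0)<V^+(p_0),\qquad\varphi\ge c\ \text{ on }\bar O,\qquad\varphi>V^+\ \text{ on }\partial O,$$
and such that $H\varphi>0$ on $\bar O$ in cases (b) and (c).

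* In case (a), take $\varphi(p)=c+L|p-p_0|^2$ with $L$ large.
* In case (b), normalize so that $\varphi_0(p_0)=V^+(p_0)$, and take $\varphi(p)=\varphi_0(p)+|p-p_0|^4-r^4/2$ with $r$ small.
* In case (c), take $\varphi(t,x)=c+L|x-x_0|^2+L'(T-t)$, choosing first $L$ and then $L'$ large.

Let $R\ge K$ satisfy $\bar O\subset[0,T]\times B_R$. The function equal to $\phi\wedge\varphi$ on $\partial O$ and to $\phi$ elsewhere is l.s.c. So Corollary 4.4 gives $w\in\mathcal S$ with $w<\phi$ on $[0,T]\times B_R$ and $w<\varphi$ on $\partial O$.

Lemma 4.3 then applies and yields $w'\in\mathcal S$ with $w'(p_0)\le\varphi(p_0)<V^+(p_0)$. This contradicts the definition of $V^+$. ∎

## 5 Proof of Theorem 2.3

### 5.1 Part A

Write $V=V^+$. By Proposition 4.2, symmetry and Section 2.3, it suffices to show that $V$ is a subsolution of (1.5) and that $V_*$ is a supersolution of (1.4).

**Step 1: subsolution.** Fix $(t,x)$. By Lemma 3.1(5), a 1-chain of some cost $c$ leads to a point $y$ with $V(t,x)=V(t,y)-c$ and $V(t,y)>\mathcal WV(t,y)$.

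If $t=T$, Lemma 4.5(c) and admissibility give $V(T,x)\le\psi(y)-c\le\psi(x)$.

If $t<T$, Lemma 4.5(a) and Proposition 3.2 give
$$V(t,x)=\widehat{\mathcal M}V(t,y)-c\le\widehat{\mathcal W}\widehat{\mathcal M}V(t,x)\le\widehat{\mathcal M}\widehat{\mathcal W}V(t,x)=\widehat{\mathcal M}V(t,x).$$
Hence $V=\widehat{\mathcal M}V\le\mathcal MV$ for $t<T$. Together with Lemma 4.5(b), this shows that $V$ is a subsolution of (1.5).

**Step 2: supersolution.** By symmetry, $V^-$ is l.s.c. with $V^-(T,\cdot)\ge\psi$. Since $V^-\le V$, we get $V_*(T,\cdot)\ge\psi$. Also, $\mathcal WV_*$ is an l.s.c. minorant of $V$, so $V_*\ge\mathcal WV_*$.

Let $V_*-\varphi$ have a local minimum, which we may take to be strict, at $p_0=(t_0,x_0)$ with $t_0<T$. Suppose that $V_*(p_0)<\mathcal MV_*(p_0)$. We must show that $H\varphi(p_0)\ge0$.

Choose $q_n\to p_0$ and $w_n\in\mathcal S$ with $w_n(q_n)\to V_*(p_0)$. The functions $\hat w_n:=\widehat{\mathcal M}w_n$ are continuous, and Step 1 gives $V\le\hat w_n\le w_n$ for $t<T$. Let $p_n$ minimize $\hat w_n-\varphi$ over a small compact neighbourhood of $p_0$. Then
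$$(V_*-\varphi)(p_n)\le(\hat w_n-\varphi)(p_n)\le(w_n-\varphi)(q_n)\to(V_*-\varphi)(p_0),$$
so $p_n\to p_0$ and $\hat w_n(p_n)\to V_*(p_0)$.

Since $\mathcal MV_*$ is l.s.c., for large $n$ we have $\hat w_n(p_n)<\mathcal MV_*(p_n)\le\mathcal M\hat w_n(p_n)$. Lemma 3.1(2) then gives $\hat w_n(p_n)=w_n(p_n)$. It follows that $w_n-\varphi$ has a local minimum at $p_n$, and by (S2) that $Hw_n(p_n)>0$. Hence $H\varphi(p_n)\ge Hw_n(p_n)>0$, and we let $n\to\infty$. ∎

### 5.2 Part B

By Proposition 3.2 and continuity in time, there are a continuous $g$ with $0\le g\le c$ for some constant $c$, a point $(t_0,x_0)$ with $0<t_0<T$, and $\varepsilon>0$ such that
$$\widehat{\mathcal W}_{t_0}\widehat{\mathcal M}_{t_0}g(x_0)>\widehat{\mathcal M}_{t_0}\widehat{\mathcal W}_{t_0}g(x_0)+4\varepsilon.\tag{5.1}$$
The running reward will pay out $g$ during a short interval after $t_0$. Put $R:=K\vee|x_0|$.

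**Step 1: smoothing.** We construct smooth functions $\phi^\pm$, constant outside a compact set, such that $\phi^-\le g\le\phi^+$,
$$\phi^+\le\widehat{\mathcal W}_{t_0}g+\varepsilon,\qquad\phi^-\ge\widehat{\mathcal M}_{t_0}g-\varepsilon\qquad\text{on }B_R,\tag{5.2}$$
and, for all $t$ near $t_0$,
$$\phi^+>\mathcal W_t\phi^+,\qquad\phi^-<\mathcal M_t\phi^-\qquad\text{on }\mathbb R^d.\tag{5.3}$$

No move increases $\zeta(x):=c\,((|x|-R)^+\wedge1)$. Hence $\phi_0:=\zeta\vee\widehat{\mathcal W}_{t_0}g$ satisfies $\phi_0\ge\mathcal W_{t_0}\phi_0$. Moreover, $g\le\phi_0\le c$, and $\phi_0$ equals $\widehat{\mathcal W}_{t_0}g$ on $B_R$ and $c$ outside $B_{R+1}$.

Take $\kappa\in(0,1)$ with $\kappa(c+\delta)\le\varepsilon$, and put $\phi_1:=(1-\kappa)\phi_0+\kappa c$. Then $\phi_1\ge\mathcal W_{t_0}\phi_1+\kappa\delta$. By mollification we find a smooth $\phi^+$, constant outside a compact set, with $\phi_1\le\phi^+\le\phi_1+\kappa\delta/2$.

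This function satisfies (5.2), and it satisfies (5.3) at $t_0$. On $B_{R+1}$, (5.3) extends to nearby $t$ by compactness. Outside $B_{R+1}$ it holds for all $t$, since $\mathcal W_t\phi^+\le c-\delta/2<\phi^+$ there. The symmetric construction, applied to $c-g$, gives $c-\phi^-$.

**Step 2: the reward.** Let $C_1:=\sup_Q(|\mathcal L\phi^+|+|\mathcal L\phi^-|)$. Choose $h>0$ such that $C_1h\le\varepsilon$ and (5.3) holds on $[t_0-h,t_0+h]\subset(0,T)$. Let $\varrho$ be smooth and non-increasing, equal to $1$ on $[0,t_0]$ and to $0$ on $[t_0+h,T]$. Define
$$f(t,x):=-\varrho'(t)g(x),\qquad\psi:=0,\qquad w^\pm(t,x):=\varrho(t)\phi^\pm(x)\pm C_1\int_t^T\varrho(s)\,ds.$$
Then $w^\pm(T,\cdot)=0$ and
$$Hw^+=-\varrho'(\phi^+-g)+\varrho\,(C_1-\mathcal L\phi^+)\ge0.$$
Similarly $Hw^-\le0$. Since $0\le\varrho\le1$ and the costs are positive, (5.3) gives $w^+>\mathcal Ww^+$ and $w^-<\mathcal Mw^-$ for $t\ge t_0-h$. Finally, (5.1) and (5.2) give
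$$\widehat{\mathcal M}w^+(t_0,x_0)<\widehat{\mathcal W}w^-(t_0,x_0).\tag{5.4}$$

**Step 3: the game.** Let $\alpha$ execute at $t_0$ a chain attaining $\widehat{\mathcal M}w^+(t_0,x_0)$, and do nothing afterwards. In $J^2$ this chain comes first. Lemma A.1 therefore gives $J^2(t_0,x_0;u,\alpha)\le\widehat{\mathcal M}w^+(t_0,x_0)$ for every $u$.

Hence $\bar v(t_0,x_0)\le\widehat{\mathcal M}w^+(t_0,x_0)$. By symmetry, $\underline v(t_0,x_0)\ge\widehat{\mathcal W}w^-(t_0,x_0)$. The first claim now follows from (5.4).

**Step 4: the equations.** Let $v\in\Pi^g$ be a subsolution of (1.5). For $\kappa>0$ and large $m$, put
$$\varphi:=w^++\kappa\Phi_m+\frac{\kappa}{t-t_0+h}\qquad\text{on }(t_0-h,T]\times\mathbb R^d.$$
Then $\varphi>\mathcal W\varphi$ and $H\varphi>0$.

If $v-\varphi$ were positive somewhere, it would attain a positive maximum at a point with $t<T$. At that point $v-\mathcal Wv\ge\varphi-\mathcal W\varphi>0$, so the subsolution property would force $H\varphi\le0$. Thus $v\le\varphi$, and letting $\kappa\to0$ gives $v(t_0,\cdot)\le w^+(t_0,\cdot)$. By (2.3),
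$$v(t_0,x_0)=\widehat{\mathcal M}v(t_0,x_0)\le\widehat{\mathcal M}w^+(t_0,x_0).$$
By symmetry, every supersolution of (1.4) in $\Pi^g$ is at least $\widehat{\mathcal W}w^-(t_0,x_0)$ at $(t_0,x_0)$. In view of (5.4), there is no common solution. ∎

## 6 Proof of Theorem 2.4

We need a comparison principle between the two different QVIs.

**Proposition 6.1.** *Assume (I) and (N), and let $(f,\psi)$ be admissible. If $v\in\Pi^g$ is a subsolution of (1.4) and $w\in\Pi^g$ is a supersolution of (1.5), then $v\le w$.*

*Proof.* **Step 1: the lower obstacle.** The function $\hat v:=\widehat{\mathcal W}v\ge v$ is u.s.c., lies in $\Pi^g$ and satisfies $\hat v(T,\cdot)\le\psi$. Suppose that $\hat v-\varphi$ has a local maximum at a point with $t<T$ where $\hat v>\mathcal W\hat v$. At that point $\hat v=v>\mathcal Wv$, and $v-\varphi$ also has a local maximum. So $H\varphi\le0$ and $\hat v\le\mathcal Mv\le\mathcal M\hat v$ there.

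Thus $\hat v$ is a subsolution of (1.4). Replacing $v$ by $\hat v$, we may assume that $v\ge\mathcal Wv$.

**Step 2: the upper obstacle.** Fix $t<T$ and suppress it. Let $\phi\ge v$ be continuous, and put $g:=\widehat{\mathcal M}\widehat{\mathcal W}\phi$, which lies in $\mathcal K_t$ by (3.1). We claim that $v\le g$.

Otherwise $v-g$ has a positive maximum on some $B_R$ with $R\ge K$. Let $x$ be any maximum point. Since $g(x)<v(x)\le\widehat{\mathcal W}\phi(x)$, Lemma 3.1(2) gives $g(x)=\mathcal Mg(x)$. By (2.3), one of the following cases occurs.

* If $v(x)\le\mathcal Mv(x)$, take a $g$-tight 2-move from $x$. It lowers $g$ by its cost and lowers $v$ by at most its cost, so it leads to a maximum point.
* If $v(x)\le\mathcal Wv(x)$, take a 1-move attaining $\mathcal Wv(x)$. It raises $v$ by at least its cost and raises $g$ by at most its cost. So it leads to a maximum point and is $g$-tight.

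Iterating gives an infinite succession of $g$-tight moves, contrary to (N). This proves the claim.

Letting $\phi$ decrease to $v$, Lemma 3.1(4) yields $v\le\widehat{\mathcal M}\widehat{\mathcal W}v=\widehat{\mathcal M}v$. We treat $w$ symmetrically, replacing it by $\widehat{\mathcal M}w\le w$. We may thus assume that
$$\mathcal Wv\le v\le\mathcal Mv,\qquad\mathcal Ww\le w\le\mathcal Mw\qquad\text{for }t<T.\tag{6.1}$$

**Step 3: an infinite succession of maximum points.** Suppose that $v>w$ somewhere. For large $m$ and small $\varepsilon>0$, the function $v-w-\varepsilon\Phi_m$ attains a positive maximum over $Q$ at some $(t_0,x_0)$, and $t_0<T$. We suppress $t_0$.

Let $x$ be any maximum point at time $t_0$. By Lemma A.2 and (6.1), there is a $v$-tight 1-move or a $w$-tight 2-move from $x$. By (6.1), this move does not decrease $v-w$. It does not increase $\Phi_m$ either. By maximality it leaves both $v-w$ and $\Phi_m$ unchanged, so it is $v$-tight in either case and leads to another maximum point.

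We obtain an infinite succession of $v$-tight moves from $x_0$, along which $v-w$ equals the constant $\mu:=(v-w)(x_0)$.

**Step 4: passing to a continuous function.** This succession stays in $B_R$ with $R=K\vee|x_0|$. On this ball $\Phi_m\le\Phi_m(x_0)$, so $v\le w+\mu$. By Hahn's theorem and Tietze's extension theorem, there is $\phi\in C(\mathbb R^d)$ with $v\le\phi\le w+\mu$ on $B_R$.

Put $g:=\widehat{\mathcal M}\widehat{\mathcal W}\phi\in\mathcal K_{t_0}$. By (6.1), the operator $\widehat{\mathcal M}\widehat{\mathcal W}$ fixes both $v$ and $w+\mu$. Monotonicity therefore gives $v\le g\le w+\mu$ on $B_R$. Hence $g=v$ along the succession from Step 3, and all of its moves are $g$-tight. This contradicts (N). ∎

*Proof of Theorem 2.4.* By Section 5.1, $V^+$ is a subsolution of (1.4) and $V^-$ is a supersolution of (1.5). Proposition 6.1 gives $V^+\le V^-$, and Proposition 4.2 then gives
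$$V^-=\underline v=\bar v=V^+.$$
This function is both u.s.c. and l.s.c., and it solves both QVIs.

If $\tilde v\in\Pi^g$ solves either QVI, then $\tilde v^*$ is a subsolution of (1.4) and $\tilde v_*$ is a supersolution of (1.5). Hence $\tilde v^*\le V^-=V^+\le\tilde v_*$, which proves uniqueness. ∎

**Remark 6.2 (priority rules).** In [3, 6], one fixed player has priority, and the other player's simultaneous impulses are neither executed nor paid for. Proposition 4.2 also holds under either such rule. In its proof, let Player 2 choose his chain from $X_{t_j-}$, and let $N$ count the executed impulses of Player 1. The chain is then either executed from that state, or discarded because Player 1 intervenes at $t_j$. In both cases Step 2 is unchanged.

Under (I) and (N), both priority rules therefore give the value of Theorem 2.4. If (I) fails, Step 3 of Section 5.2 shows that, for the rewards constructed there, both values at $(t_0,x_0)$ with priority to Player 2 lie strictly below both values with priority to Player 1.

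## A Some estimates

**Lemma A.1.** *For each $x$ and $p\ge1$, the quantity $\mathbb E[\sup_{s\in[t,T]}|X_s|^p\,|\,\mathcal F_t]$ is bounded by a constant that does not depend on the controls or on the order of execution.*

*Moreover, let $w\in C^{1,2}(Q)$ and its derivatives have polynomial growth, and let $w(T,\cdot)\ge\psi$. Then for $(u,\alpha)\in\mathcal U_t\times\mathcal A_t$,*
$$J^i(t,x;u,\alpha)\le w(t,x)+\mathbb E\Big[-\int_t^THw(s,X_s)\,ds+\sum_{\text{1-moves}}(\Delta w-\ell)+\sum_{\text{2-moves}}(\Delta w+\chi)\,\Big|\,\mathcal F_t\Big],$$
*where $\Delta w$ is the change in $w$ caused by an executed move.*

*Proof.* No move increases $\Phi_m$. By Itô's formula and (2.2), $\Phi_m(s,X_s)$ is therefore dominated by a continuous local martingale starting at $\Phi_m(t,x)$, which is necessarily non-negative. Hence
$$\mathbb P\Big(\sup_s\Gamma_m(X_s)\ge r\,\Big|\,\mathcal F_t\Big)\le\Phi_m(t,x)/r.$$
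Taking $2m>p$ gives the moment bound. By (2.1), it also covers the intermediate states between simultaneous impulses.

The second claim follows from Itô's formula for $w(s,X_s)$. By the moment bound, the stochastic integral is a martingale and the sum of all the $\Delta w$ is integrable. ∎

The next proof uses the theorem of sums [4, Theorem 3.2]. Let $v_1,v_2$ be u.s.c. on a locally compact subset of a Euclidean space, let $\pi\in C^2$, and let $v_1(p)+v_2(q)-\pi(p,q)$ have a local maximum. Then at that point, for each $\kappa>0$, there are symmetric matrices $\mathbb X_1,\mathbb X_2$ such that $(D_i\pi,\mathbb X_i)$ lies in the closure of the relative superjet of $v_i$, and
$$\operatorname{diag}(\mathbb X_1,\mathbb X_2)\le D^2\pi+\kappa(D^2\pi)^2.$$

**Lemma A.2.** *Let $v$ be a subsolution of (1.4), $w$ a supersolution of (1.5), and $\varepsilon>0$. If $v-w-\varepsilon\Phi_m$ attains its maximum over $Q$ at $p_0=(t_0,x_0)$ with $t_0<T$, then $v(p_0)\le\mathcal Wv(p_0)$ or $w(p_0)\ge\mathcal Mw(p_0)$.*

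*Proof.* Suppose not. Since $\mathcal Wv$ is u.s.c., we have $v>\mathcal Wv$ at all $p$ for which $(p,v(p))$ is close to $(p_0,v(p_0))$. At such points $Hv\le0$ in the viscosity sense, and by continuity of the coefficients this extends to the closures of the jets. In the same way, $Hw\ge0$ at all $q$ for which $(q,w(q))$ is close to $(p_0,w(p_0))$.

Put $\Theta(p):=\varepsilon\Phi_m(p)+|p-p_0|^4$, and let $D$ be a compact neighbourhood of $p_0$ in $[0,T)\times\mathbb R^d$. For $k_n\ge n$, let $p_n=(t_n,x_n)$ and $q_n=(s_n,y_n)$ maximize
$$v(t,x)-\Theta(t,x)-w(s,y)-\tfrac n2|x-y|^2-\tfrac{k_n}2|t-s|^2$$
over $D\times D$. Comparison with the value at $(p_0,p_0)$, together with semicontinuity, gives
$$p_n,q_n\to p_0,\qquad v(p_n)\to v(p_0),\qquad w(q_n)\to w(p_0),\qquad n|x_n-y_n|^2\to0.$$
Also, $k_n|t_n-s_n|^2$ is bounded independently of $k_n$. By Assumption 2.1(2), we can therefore take $k_n$ so large that
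$$n|a(p_n)-a(q_n)|^2+n|\sigma(p_n)-\sigma(q_n)|^2\to0.$$

Apply the theorem of sums on $[0,T)\times\mathbb R^d$ to $v-\Theta$ and $-w$, with $\kappa=1/n$. The Hessian of the penalty does not couple time and space. Hence the spatial blocks $X_n$ of $\mathbb X_1$ and $Y_n$ of $-\mathbb X_2$ satisfy
$$\begin{pmatrix}X_n&0\\0&-Y_n\end{pmatrix}\le3n\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.$$
When the two viscosity inequalities are subtracted, the terms $k_n(t_n-s_n)$ cancel and we obtain
$$-(\partial_t+\mathcal L)\Theta(p_n)\le n(x_n-y_n)\cdot(a(p_n)-a(q_n))+\tfrac{3n}2|\sigma(p_n)-\sigma(q_n)|^2+f(p_n)-f(q_n).$$
The right-hand side tends to $0$. By (2.2), the limit of the left-hand side is at least $\varepsilon$, a contradiction. ∎
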